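# Perron–Frobenius theory for random kernel operators without tail conditions and the rate of forgetting forced by independent disorder

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study products of stationary ergodic non-negative kernel operators on unbounded spaces, assuming only irreducibility and two-sided bounds on a single set $B$. We prove a dichotomy: either the associated path measures spend a vanishing fraction of time in $B$, or there is a pair of random Perron eigenfunctions, unique up to scaling, and the products are asymptotically of rank one. This convergence can be arbitrarily slow. However, suppose that the kernels contain a non-negative potential supported in $B$ with independent, non-constant i.i.d. amplitudes. Then the mere existence of the eigenfunctions forces the error after $n$ steps to be at most $e^{-C\sqrt n}$, for every $C$, with probability tending to one. This holds in total variation, where the rate is optimal, and in a version of Hilbert's metric given by test functions on $B$. As an application, the depinning transition of a directed polymer from a defect line is continuous in every dimension, for every non-constant i.i.d. bulk potential $\omega$ with $\mathbb E e^{|\omega|}<\infty$.

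## 1 Introduction

Birkhoff's theorem [5] shows that products of kernel operators lose their memory if the kernels are bounded above and away from zero. On unbounded spaces this hypothesis is rarely met. Eckstein [11] recovered contractivity by measuring projective distances against restricted classes of test functions, under a condition comparing the tails of the reference measure with the decay of the kernel.

This paper asks what remains if no condition at infinity is imposed. For the powers of one operator, the answer is classical: a Perron–Frobenius theorem holds exactly in the positive recurrent case, and it comes with no rate. We prove the corresponding dichotomy for stationary random products. We then show that independent local disorder, however weak, changes the second half of the answer. Positive recurrence now implies a universal rate, which we determine.

### 1.1 Setting and summary of the main results

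Let $(\mathcal X,\mu)$ be a $\sigma$-finite standard Borel space, and let $\theta$ be an invertible, ergodic, measure-preserving map of a probability space $(\Omega,\mathbb P)$. Given a measurable $K:\Omega\times\mathcal X\times\mathcal X\to[0,\infty)$, put $K_n:=K(\theta^n\omega,\cdot,\cdot)$ and
$$
L_ng(x):=\int K_n(x,y)g(y)\,\mu(dy),\qquad L_{m,n}:=L_{m+1}\cdots L_n .
$$
We write $K_{m,n}$ for the kernel of $L_{m,n}$, and a star for adjoints with respect to $\langle f,g\rangle:=\int fg\,d\mu$.

**Assumption (A).** There are a set $B$ with $0<\mu(B)<\infty$ and random variables $l>0$, $C_j<\infty$ such that almost surely:

- (A1) $K_0\ge l$ on $B\times B$.
- (A2) $K_{0,j}\le C_j$ on $B\times B$ for all $j\ge1$.
- (A3) $\sum_{n\ge0}L_{0,n}\mathbf 1_B>0$ and $\sum_{n\ge0}L_{-n,0}^*\mathbf 1_B>0$ hold $\mu$-a.e.

No moments are required. For example, (A) holds for every ball $B$ if $K_n$ is a Gaussian kernel on $\mathbb R^d$ times the exponential of a random potential that is locally bounded and bounded above.

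A *Perron system* consists of a random variable $\lambda\in(0,\infty)$ and random functions $\eta,h:\mathcal X\to[0,\infty)$ whose translates by $\theta^n$ satisfy
$$
L_nh_n=\lambda_nh_{n-1},\qquad L_n^*\eta_{n-1}=\lambda_n\eta_n,\qquad\langle\eta_n,h_n\rangle=1. \tag{1.1}
$$
It can be *rescaled* to $(\lambda_nc_{n-1}/c_n,\ c_n\eta_n,\ h_n/c_n)$, for any $c_n=c\circ\theta^n>0$. With $\Lambda_{m,n}:=\lambda_{m+1}\cdots\lambda_n$, we measure the distance of the product from rank one by
$$
D_n:=\iint\Big|\frac{K_{0,n}(x,y)}{\Lambda_{0,n}}-h_0(x)\eta_n(y)\Big|\,\eta_0(x)h_n(y)\,\mu(dx)\mu(dy),
$$
which is invariant under rescaling.

We also use the test function form of Hilbert's metric from [11]. Fix $M\ge1/\mu(B)$, let $\mathcal F$ be the set of probability densities $f\le M\mathbf 1_B$, and define a pseudo-metric and a projective diameter by
$$
d_{\mathcal F}(g,\tilde g):=\log\sup_{f\in\mathcal F}\frac{\langle f,g\rangle}{\langle f,\tilde g\rangle}+\log\sup_{f\in\mathcal F}\frac{\langle f,\tilde g\rangle}{\langle f,g\rangle},\qquad
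\Delta_n:=\sup_{g,\tilde g\in\mathcal F}d_{\mathcal F}(L_{0,n}g,L_{0,n}\tilde g).
$$

Finally, for $m\le n$, the *bridge* $P_{m,n}$ is the law of $(X_m,\dots,X_n)$ with density
$$
\frac1{Z_{m,n}}\mathbf 1_B(x_m)\prod_{k=m+1}^nK_k(x_{k-1},x_k)\,\mathbf 1_B(x_n),\qquad Z_{m,n}:=\langle\mathbf 1_B,L_{m,n}\mathbf 1_B\rangle\in(0,\infty).
$$
Its expectation is denoted by $E_{m,n}$, and $S_n:=\sum_{k=1}^n\mathbf 1_B(X_k)$.

The first main result characterizes when a Perron–Frobenius theorem holds.

**Theorem 1.1.** *Under (A), exactly one of the following is true.*

*(a) For every $\rho>0$ and every sequence $s_n=o(n)$, we have $\mathbb P\big(P_{0,n}(S_n\ge\rho n)\ge e^{-s_n}\big)\to0$.*

*(b) A Perron system exists.*

*In case (b), the system is unique up to rescaling, $D_n\to0$ almost surely, $\Delta_n\to0$ in probability, and $\mathbb E E_{0,n}|S_n/n-\rho_*|\to0$ for a constant $\rho_*>0$.*

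*Proof.* Combine Proposition 3.2, Lemma 3.3 and Corollary 3.5. The last assertion shows that (b) excludes (a). ∎

For instance, consider kernels of the type studied in [11]: $\mu$ is a probability measure on a Polish space, $K_n\le1$, and (A1) holds on every ball. If $\mathbb E|\log l|<\infty$ for one ball of positive mass, then (b) holds whatever the tails of $\mu$. Indeed, take $B$ to be a larger ball. Paths with $S_n\le n/2$ have total weight at most $2^n\mu(B^c)^{n/2}$, while $\liminf_n n^{-1}\log Z_{0,n}$ is bounded below uniformly in $B$. So (a) fails for large $B$.

Theorem 1.1 admits no rate. A positive recurrent Markov chain with sufficiently heavy-tailed return times gives a non-random example in which $D_n$ decays as slowly as one likes. The second main result shows that disorder excludes such behavior.

**Assumption (D).** We have $K_n(x,y)=K_n^\circ(x,y)\,e^{\xi_nv(y)}$, where:

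- $(K_n^\circ)$ is stationary and ergodic.
- $(\xi_n)$ is real, i.i.d., non-constant and independent of $(K^\circ_n)$.
- $v:\mathcal X\to[0,1]$ is non-random, vanishes outside $B$, and is not $\mu$-a.e. zero.

Under (D) we take $\Omega=\Omega^\circ\times\mathbb R^{\mathbb Z}$ with the product measure and the product shift.

**Theorem 1.2.** *(i) Assume (A) and (D), and that a Perron system exists. Then*
$$
\lim_{n\to\infty}\mathbb P\big(D_n+\Delta_n\le e^{-C\sqrt n}\big)=1\qquad\text{for every }C<\infty .
$$
*(ii) For every positive sequence $\varphi(n)\to\infty$, there are kernels satisfying (A) and (D) which have a Perron system and for which*
$$
\limsup_{n\to\infty}\mathbb P\big(D_n\ge e^{-\varphi(n)\sqrt n}\big)=1.
$$

*Proof.* See Theorem 4.3 and Proposition 4.4. ∎

The rate in (i) holds in probability. We claim neither an almost sure rate nor contractivity of a single step.

The third main result is an application. Let $(Y_k)$ be simple random walk on $\mathbb Z^d$ started at $0$, with expectation $E^Y$, and let $\omega(k,x)$ be i.i.d. random variables. The directed polymer with a defect line of strength $u$ has partition function and free energy
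$$
Z_n^u:=E^Y\Big[\exp\Big(\sum_{k=1}^{2n}\big(\omega(k,Y_k)+u\mathbf 1_{\{Y_k=0\}}\big)\Big);\,Y_{2n}=0\Big],\qquad F(u):=\lim_n\frac{\mathbb E\log Z_n^u}{n}. \tag{1.2}
$$
The inverse temperature is absorbed in $\omega$. The critical point is $u_c:=\sup\{u\ge0:F(u)=F(0)\}$. Without disorder and for $d\ge5$, the transition is of first order, that is, $F'(u_c+)>0$ (see [13]).

**Theorem 1.3.** *Let $d\ge1$, and let $\omega(0,0)$ be non-constant with $\mathbb Ee^{|\omega(0,0)|}<\infty$. Then $F'(u_c+)=0$.*

*Proof.* The proof is given in Section 5. ∎

Section 2 introduces marked paths. Section 3 constructs Perron systems, Section 4 treats the rate, and Section 5 treats depinning.

### 1.2 Related literature

For a single operator, the theory behind Theorem 1.1 is that of $R$-positive recurrence, due to Vere-Jones [25]. See [23] for general spaces and Kesten [18] for its formulation through Gibbs measures.

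For random products, Perron–Frobenius theorems are known in several settings: matrices [16], cocycles with focusing properties [22], countable Markov shifts under additional conditions [9], polymers with a strongly localizing potential [4], and operators satisfying Doeblin-type conditions [20]. Quantitative results on unbounded spaces typically use tail or Lyapunov conditions, as in [11], in filtering [10], and for Sinkhorn semigroups [26]. These works give stronger convergence under sufficient conditions. Theorem 1.1 gives a necessary and sufficient condition, and so includes critical situations without a spectral gap.

The scale $\sqrt n$ comes from the argument of Imry and Ma [17], made rigorous by Aizenman and Wehr [1]. The closest predecessors of Theorem 1.2 concern the pinning of a renewal process with a prescribed, non-random return time distribution. Giacomin and Toninelli [14] proved a quadratic bound on the free energy for polynomial tails; see also [7]. For tails $e^{-n^\zeta}$, Lacoin [19] showed that the transition is rounded if $\zeta\le1/2$ and stays of first order if $\zeta>1/2$. The role of the exponent $1/2$ for pinning is thus due to him, and our example for Theorem 1.2(ii) is modelled on his result. The contribution here is a rate of forgetting for general operators, whose excursion weights are unknown and may be random.

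The model (1.2) was studied in [2]. Its excursions pass through the bulk disorder, so the lower bounds on excursion weights assumed in [7, 14, 19] are not available. We do not know of an earlier proof of Theorem 1.3. Unlike the results of those papers, it gives no bound on the critical exponent.

We borrow several tools: the splitting technique [23], the finite energy argument [6], the two-replica bound on correlations [15], and the principle that limits with zero specific relative entropy are Gibbs measures [12]. Lemma 5.2 is inspired by the coarse graining of Alexander and Zygouras [3]. They obtain a better rate, for the point-to-line partition function and nearly gamma disorder.

## 2 Setting and notation

Assumption (A) is in force from now on. Time intervals are intervals of integers, and dependence on $\omega$ is usually suppressed. Total variation distance is the supremum over events. We repeatedly use the following fact.

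**(R)** *A random subset of $\mathbb Z$ with shift-invariant law is almost surely either empty or unbounded in both directions.*

Indeed, the probability that its maximum, or minimum, equals $k$ does not depend on $k$.

### 2.1 Marked paths

A *path measure* on $[m,n]$ is a probability measure with a density of the form $\psi(x_m)\prod_{k=m+1}^nK_k(x_{k-1},x_k)\psi'(x_n)$. With $l_k:=l\circ\theta^k$, write
$$
K_k(x,y)=l_k\mathbf 1_B(x)\mathbf 1_B(y)+R_k(x,y),\qquad R_k\ge0.
$$
We use $R_k$ also for the associated operator, and set $R_{m,n}:=R_{m+1}\cdots R_n$.

Expanding the product turns a path measure into the joint law of a path and a set $\tau$ of *marks*, where $k\in\tau$ if the first summand of $K_k$ is chosen. Note that $\tau\subseteq V:=\{k:X_k\in B\}$. Since the first summand has rank one, the following properties hold.

- **(M1)** Given $k\in\tau$, the positions and marks before time $k$ are independent of those from time $k$ on.
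- **(M2)** Given $a,b\in\tau$ with $a<b$, the segment $(X_a,\dots,X_{b-1})$, together with its marks, has law $P_{a,b-1}$ and is independent of the rest.

For $a<b$ define
$$
w(a,b):=l_b\langle\mathbf 1_B,R_{a,b-1}\mathbf 1_B\rangle,\qquad z(a,b):=l_bZ_{a,b-1},\qquad z(a,a):=1.
$$
In (M2), the law of $\tau\cap[a,b]$ is
$$
Q_{a,b}(\{a=t_0<\dots<t_j=b\}):=\frac1{z(a,b)}\prod_{i=1}^jw(t_{i-1},t_i).
$$
It gives positive mass to the full interval, because $w(k-1,k)=l_k\mu(B)>0$.

We write $T$ for the shift which maps $\omega$ to $\theta\omega$ and moves all paths and sets one step to the left.

## 3 Perron systems and renewal states

### 3.1 Motivation and construction

Without tail conditions, we have no compactness in function spaces with which to construct eigenfunctions. The set of marks, however, takes values in the compact space $\{0,1\}^{\mathbb Z}$. We therefore construct its infinite-volume law first, and recover $\eta$ and $h$ by summing over excursions. Compactness also shows that a path conditioned on an event of probability $e^{-o(n)}$ has only two local behaviors: it is in equilibrium, or it avoids $B$. This is the basis of Section 4.

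### 3.2 Definition and basic properties

A *renewal state* is a probability kernel $Q=Q^\omega$ on the non-empty subsets of $\mathbb Z$ such that $\mathbb P\otimes Q$ is $T$-invariant and, almost surely,
$$
Q(A,\ \tau\cap[a,b]=\sigma)=Q_{a,b}(\sigma)\,Q(A,\ a,b\in\tau). \tag{3.1}
$$
Here $a<b$, $\{a,b\}\subseteq\sigma\subseteq[a,b]$, and $A$ is any event depending on $\tau\setminus[a,b]$. By (R) and (3.1), every finite set is contained in $\tau$ with positive probability. In particular $q_n:=Q(n\in\tau)>0$.

**Lemma 3.1.** *There is at most one renewal state $Q$. If it exists, then*
$$
\varepsilon_n:=(Q\otimes Q)(\tau\cap\tau'\cap[1,n]=\emptyset)\to0\quad\text{almost surely},
$$
*and there is a random variable $\lambda\in(0,\infty)$ such that*
$$
Q(a,b\in\tau)=z(a,b)\,q_b/\Lambda_{a,b}\qquad\text{for }a\le b. \tag{3.2}
$$

*Proof.* Given $\omega$, sample $\tau,\tau'$ independently from renewal states $Q,Q'$. Suppose that $\tau\cap\tau'$ is empty with positive probability. By (R), there are then $a,a'<0<b,b'$ such that
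$$
\{a,b\in\tau,\ \ a',b'\in\tau',\ \ \tau\cap\tau'\text{ finite}\}
$$
has positive probability. This event depends neither on $\tau\cap(a,b)$ nor on $\tau'\cap(a',b')$. By (3.1), its intersection with $\{0\in\tau\cap\tau'\}$ has positive probability, which contradicts (R). Hence $\tau\cap\tau'$ is unbounded in both directions, and in particular $\varepsilon_n\to0$.

By (3.1), exchanging $\tau$ and $\tau'$ between two common points preserves $Q\otimes Q'$. It also leaves $\tau\cap\tau'$ unchanged. Exchange them between the first and last common points in $[-N,N]$ and let $N\to\infty$. This gives $Q=Q'$.

Next condition on $k\in\tau\cap\tau'$, and exchange between $k$ and the last common point in $[k,N]$. Letting $N\to\infty$ shows that the past and the future of $k$ are independent under $Q(\cdot\mid k\in\tau)$. We can therefore compute $Q(a,b-1,b\in\tau)$ both from this independence and from (3.1). For $a<b$, this gives
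$$
\frac{Q(a,b\in\tau)}{z(a,b)}=\frac{Q(a,b-1\in\tau)}{z(a,b-1)\,q_{b-1}}\cdot\frac{Q(b-1,b\in\tau)}{z(b-1,b)} .
$$
Define $\lambda_b$ by setting the last factor equal to $q_b/\lambda_b$. Then (3.2) follows by induction. ∎

For a Perron system, the marked path measures with $\psi=\eta_m/\Lambda_{m,n}$ and $\psi'=h_n$ are consistent by (1.1). They define a law $P=P^\omega$ on two-sided marked paths, with expectation $E=E^\omega$, and $\mathbb P\otimes P$ is $T$-invariant.

**Proposition 3.2.** *A Perron system exists if and only if a renewal state $Q$ exists. It is then unique up to rescaling, and $\tau$ has law $Q$ under $P$. It can be scaled so that $\eta_n\ge\mathbf 1_B$ and $h_n\ge c_n\mathbf 1_B$, for a stationary sequence $c_n>0$.*

*Proof.* Given $Q$, take $\lambda$ from Lemma 3.1 and define
$$
\eta_n:=\sum_{a\le n}\frac{R_{a,n}^*\mathbf 1_B}{\Lambda_{a,n}},\qquad h_n:=\sum_{b>n}\frac{l_bq_b\,R_{n,b-1}\mathbf 1_B}{\Lambda_{n,b}}. \tag{3.3}
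$$
By (3.1) and (3.2), $a$ and $b$ are consecutive points of $\tau$ with probability $w(a,b)q_b/\Lambda_{a,b}$. Summing these probabilities gives
$$
\langle\eta_n,h_n\rangle=1,\qquad l_n\langle\eta_{n-1},\mathbf 1_B\rangle=\lambda_n,\qquad\langle\mathbf 1_B,h_n\rangle=q_n. \tag{3.4}
$$
From (3.3) we read off
$$
\lambda_n\eta_n=\lambda_n\mathbf 1_B+R_n^*\eta_{n-1},\qquad\lambda_nh_{n-1}=l_nq_n\mathbf 1_B+R_nh_n. \tag{3.5}
$$
Together, (3.4) and (3.5) yield (1.1) and the claimed lower bounds. By (A3), $\eta$ and $h$ are positive a.e. They are then finite a.e., since $\langle\eta,h\rangle=1$.

Conversely, let $(\lambda',\eta',h')$ be any Perron system, with path law $P'$. The number $\Lambda'_{0,n}\langle\eta'_n,\mathbf 1_B\rangle=\langle\eta'_0,L_{0,n}\mathbf 1_B\rangle$ is positive for some $n$ by (A3), and then for all larger $n$ by (A1). By stationarity, $\langle\eta'_n,\mathbf 1_B\rangle>0$ almost surely for every $n$. Likewise $\langle\mathbf 1_B,h'_n\rangle>0$. Both are finite, because
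$$
P'(n\in\tau)=l_n\langle\eta'_{n-1},\mathbf 1_B\rangle\langle\mathbf 1_B,h'_n\rangle/\lambda'_n .
$$
By ergodicity, $\alpha:=P'(\tau\ne\emptyset)>0$ is constant. By (M2), $\tau$ has law $\alpha Q+(1-\alpha)\delta_\emptyset$ for a renewal state $Q$.

Rescale so that $l_n\langle\eta'_{n-1},\mathbf 1_B\rangle=\lambda'_n$. Then $P'(a,b\in\tau)=z(a,b)\langle\mathbf 1_B,h'_b\rangle/\Lambda'_{a,b}$. Comparison with (3.2) gives $\langle\mathbf 1_B,h'_n\rangle=\alpha q_n$ and $\lambda'=\lambda$. Thus $(\eta',h'/\alpha)$ solves (3.5), and iteration gives $\eta'\ge\eta$ and $h'\ge\alpha h$. Moreover, for all $n\ge0$,
$$
\langle\eta_0'-\eta_0,L_{0,n}\mathbf 1_B\rangle=\Lambda_{0,n}\langle\eta_n'-\eta_n,\mathbf 1_B\rangle=0 .
$$
By (A3), $\eta'=\eta$. In the same way $h'=\alpha h$, and the normalization in (1.1) forces $\alpha=1$. ∎

**Lemma 3.3.** *Suppose that a Perron system exists.*

*(i) We have $D_n\le2\varepsilon_n$. If $r_n:=M^2D_n/(c_0c_n)\le1/2$, then $\Delta_n\le8r_n$.*

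*(ii) The sequence $1/P(0,n+1\in\tau)$ is tight, and $\mathbb EE_{0,n}|S_n/n-\rho_*|\to0$ with $\rho_*:=\mathbb EP(X_0\in B)>0$.*

*(iii) Fix $n$ and let $j\to\infty$. The total variation distance between the joint $P$-law of $(X_0,\dots,X_n)$ and $\tau\setminus(-j,j]$ and the product of their laws tends to zero in probability. So does the distance between the laws of $(X_0,\dots,X_n)$ under $P_{-j,j}$ and under $P$.*

*Proof.* Let $a<b$. Call the positions and marks up to time $a$ the past. Call the positions from time $b$ on, together with the marks after $b$, the future. Take two independent copies of $P$ and exchange them from their first common mark in $(a,b]$ onwards, if there is one. By (M1), this preserves $P\otimes P$. Hence
$$
\text{the joint law of past and future is within }\varepsilon_{b-a}\circ\theta^a\text{ of the product of their laws.} \tag{3.6}
$$

(i) The number $D_n$ is the $L^1$ distance between the law of $(X_0,X_n)$ and the product of its marginals. Thus $D_n\le2\varepsilon_n$. For $f,g\in\mathcal F$, the lower bounds on $\eta$ and $h$ give
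$$
\big|\langle f,L_{0,n}g\rangle/\Lambda_{0,n}-\langle f,h_0\rangle\langle\eta_n,g\rangle\big|\le M^2D_n/c_n,\qquad\langle f,h_0\rangle\langle\eta_n,g\rangle\ge c_0.
$$
Therefore $\Delta_n\le2\log\frac{1+r_n}{1-r_n}\le8r_n$.

(ii) By (3.6), $P(0,n+1\in\tau)\ge q_0q_{n+1}-\varepsilon_n$, which gives tightness. Also by (3.6), the $P$-variance of $S_n/n$ tends to zero in $L^1(\mathbb P)$. Its $P$-mean tends to $\rho_*$ by the ergodic theorem. Now use that $P_{0,n}=P(\cdot\mid0,n+1\in\tau)$ on $[0,n]$.

(iii) Applying (3.6) on both sides of $[0,n]$ bounds the first distance by $2(\varepsilon_j\circ\theta^{-j}+\varepsilon_{j-n}\circ\theta^n)$. For the second, condition on $\{-j,j+1\in\tau\}$ and use (ii). ∎

### 3.3 Limits of conditioned path measures

Let $\Gamma_n^\omega$ be a marked path measure on $[0,n]$, or the product of two such measures. Along a sequence $n\to\infty$, let $\Pi_n$ be probability measures such that
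$$
\Pi_n\le e^{o(n)}\,\mathbb P\otimes\Gamma_n,\qquad\text{the }\omega\text{-marginal of }\Pi_n\text{ is at most a fixed multiple of }\mathbb P. \tag{3.7}
$$
A function $G$ is *local* if it is bounded and measurable, and depends only on $\omega$ and on the sets $V,\tau$ (and $V',\tau'$) in a finite window.

**Proposition 3.4.** *Along a subsequence, $\frac1n\sum_{k=1}^n\int G\circ T^k\,d\Pi_n\to\int G\,d\Pi$ for all local $G$. Here $\Pi$ is a $T$-invariant probability measure with $\omega$-marginal $\mathbb P$, and it has the following properties.*

*(i) Given $\omega$, the set $\tau$ has law $\alpha Q+(1-\alpha)\delta_\emptyset$. The number $\alpha$ is constant, and $Q$ is a renewal state if $\alpha>0$.*

*(ii) Almost surely, $\tau=\emptyset$ implies $V=\emptyset$.*

*(iii) For two paths, the same holds for the second one, with a constant $\alpha'$. If $\Pi(0\in\tau\cap\tau')=0$, then $\alpha+\alpha'\le1$.*

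*Proof.* Average $\Pi_n$ over the shifts. Restricted to a cylinder event for the sets, this average has an $\omega$-marginal whose density with respect to $\mathbb P$ is bounded uniformly in $n$. Choose a subsequence along which these countably many densities converge weakly in $L^2(\mathbb P)$. The limits are almost surely consistent, and so define a $T$-invariant probability measure $\Pi$. Its $\omega$-marginal has an invariant density, hence equals $\mathbb P$.

We claim the following. Let $G$ be local with window $[-r,r]$. Suppose that, under path measures, its conditional mean given the positions at times $\pm(r+1)$ is non-negative. Then $\int G\,d\Pi\ge0$.

To see this, discard the $O(r)$ boundary terms of $\sum_kG\circ T^k$ and split the rest into residue classes modulo $2r+2$. Within a class, the terms are bounded. Under $\Gamma_n$, given the positions at the separating times, they are independent with non-negative means. By Hoeffding's inequality, for each $\delta>0$ the event $\sum_kG\circ T^k\le-\delta n$ has exponentially small probability under $\mathbb P\otimes\Gamma_n$. By (3.7), its $\Pi_n$-probability tends to zero. This proves the claim.

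(i) Let $\chi$ be bounded, and let $A$ be a cylinder event depending on $\tau\setminus[a,b]$. By (M2), the claim applies to
$$
\pm\chi(\omega)\,\mathbf 1_A\big(\mathbf 1_{\{\tau\cap[a,b]=\sigma\}}-Q_{a,b}(\sigma)\mathbf 1_{\{a,b\in\tau\}}\big).
$$
So the conditional law of $\tau$ satisfies (3.1). The conditional probability of $\tau\ne\emptyset$ is constant by ergodicity.

(ii) Given the whole path, except for the positions in $(a,b)$ and the marks in $(a,b]$, and given $X_a,X_b\in B$, all times in $(a,b]$ are marked with probability at least
$$
p_{a,b}:=\mu(B)^{b-a-1}\,l_{a+1}\cdots l_b\big/(C_{b-a}\circ\theta^a)>0.
$$
The claim thus applies to $\mathbf 1_A\mathbf 1_{\{a,b\in V\}}(\mathbf 1_{\{b\in\tau\}}-p_{a,b})$, for cylinder events $A$ depending on $\tau\setminus(a,b]$. Let $A$ decrease to $\{\tau\subseteq(a,b]\}$. By (R), the event $\{b\in\tau\subseteq(a,b]\}$ is $\Pi$-null. Hence so is $\{a,b\in V,\ \tau=\emptyset\}$, for all $a<b$. Now apply (R) to $V$.

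(iii) For $a,a'<0<b,b'$, the claim applies to
$$
\mathbf 1_{\{0\in\tau\cap\tau'\}}-Q_{a,b}(0\in\tau)\,Q_{a',b'}(0\in\tau)\,\mathbf 1_{\{a,b\in\tau,\ a',b'\in\tau'\}} .
$$
If the first event is null, then so is the last. By (R), $\tau$ and $\tau'$ are then almost surely not both non-empty. ∎

For $u\in\mathbb R$, put $K_n^u(x,y):=K_n(x,y)e^{u\mathbf 1_B(y)}$. These kernels satisfy (A), and they satisfy (D) if $K_n$ does. Their partition function is $Z_n^u:=Z_{0,n}E_{0,n}[e^{uS_n}]$.

**Corollary 3.5.** *A Perron system exists if alternative (a) of Theorem 1.1 fails. This happens, in particular, if $n^{-1}\log Z_n^u$ converges in probability to a finite constant $F(u)$ for all $u$, and $F'(0+)>0$.*

*Proof.* If (a) fails, the events $\Omega_n:=\{P_{0,n}(S_n\ge\rho n)\ge e^{-s_n}\}$ have probability bounded below along a subsequence. Then
$$
\Pi_n:=\mathbb P(\cdot\mid\Omega_n)\otimes P_{0,n}(\cdot\mid S_n\ge\rho n)
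$$
satisfies (3.7), and $\Pi(0\in V)\ge\rho$. By Proposition 3.4, $\alpha>0$ and a renewal state exists. Proposition 3.2 gives a Perron system.

For the second statement, let $2\rho:=F'(0+)$ and $\delta>0$. Convexity gives $F(\delta)-F(0)\ge2\rho\delta$. Hence, with probability tending to one,
$$
2e^{\rho\delta n}\le E_{0,n}[e^{\delta S_n}]\le e^{\rho\delta n}+e^{\delta n}P_{0,n}(S_n\ge\rho n),
$$
and so $P_{0,n}(S_n\ge\rho n)\ge e^{-\delta n}$. Letting $\delta=\delta_n\to0$ slowly enough shows that (a) fails. ∎

## 4 Forgetting under independent disorder

### 4.1 The universal rate

In this subsection we assume (D) and that a Perron system exists.

The idea is to lower $\xi_k$ at a random set of order $t\sqrt n$ times in $[1,n]$. The new environment is still typical, so the logarithm of the partition function drops by about $t\bar f\sqrt n$, for a constant $\bar f>0$. For two independent paths it drops by twice this amount. Two paths without common marks, however, are rarely in equilibrium at the same time, and together they pay only once. Their original probability must make up the difference, and $t$ is arbitrary.

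Let $\gamma$ be the law of $\xi_0$. Choose sets $I_-,I_+$ of positive $\gamma$-measure and $\bar\zeta<\infty$ such that $0<x-y\le\bar\zeta$ for $x\in I_+$ and $y\in I_-$. Let $\hat\xi_k\sim\gamma(\cdot\mid I_-)$ and $U_k\sim\mathrm{Unif}[0,1]$ be independent of each other and of $\omega$. We write $\hat E$ for the expectation over these auxiliary variables, and set
$$
\zeta_k:=(\xi_k-\hat\xi_k)\mathbf 1_{I_+}(\xi_k)\in[0,\bar\zeta],\qquad J_s:=\{k\in[1,n]:U_k\le s\}.
$$
Let $\omega^s$ be obtained from $\omega$ by replacing $\xi_k$ with $\xi_k-\zeta_k$ for $k\in J_s$. Fix $t>0$, let $n>t^2$, and define
$$
H(J):=-\log E\Big[\exp\Big(-\sum_{k\in J}\zeta_kv(X_k)\Big)\Big],\qquad H_n:=\hat EH(J_{t/\sqrt n}),\qquad f(\omega):=\hat EH(\{0\}).
$$
We have $0\le f\le\bar\zeta$. Moreover $\bar f:=\mathbb Ef>0$, since $\eta_0h_0>0$ on $B$.

**Lemma 4.1.** *We have $\mathbb E\big(t\bar f-H_n/\sqrt n\big)_+\to0$.*

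*Proof.* The law of $\omega^s$ has density $\prod_{k=1}^n(1+s\,\chi(\xi_k))$ with respect to $\mathbb P$, where
$$
\chi:=\frac{\gamma(I_+)}{\gamma(I_-)}\mathbf 1_{I_-}-\mathbf 1_{I_+}
$$
has mean zero. For $s\le t/\sqrt n$, the second moment of this density is at most $\exp(t^2\int\chi^2d\gamma)$. By the Cauchy–Schwarz inequality and the mean ergodic theorem,
$$
\sup_{s\le t/\sqrt n}\ \mathbb E\hat E\,\Big|\frac1n\sum_{k=1}^nf(\theta^k\omega^s)-\bar f\Big|\to0. \tag{4.1}
$$

For $j\ge n$, the bridge $P_{-j,j}^{\omega^s}$ has density proportional to $\exp(-\sum_{k\in J_s}\zeta_kv(X_k))$ with respect to $P_{-j,j}^\omega$. Lemma 3.3(iii) applies to $\omega$, and by absolute continuity also to $\omega^s$. So, almost surely, the same relation holds between the laws of $(X_1,\dots,X_n)$ under $P^{\omega^s}$ and $P^\omega$. For $k\in[1,n]\setminus J_s$, it follows that
$$
H(J_s\cup\{k\})-H(J_s)=-\log E^{\omega^s}\big[e^{-\zeta_kv(X_k)}\big].
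$$
The average of this expression over $\hat\xi_k$ is $f(\theta^k\omega^s)$. For $k\in J_s$, the modified value of $\xi_k$ is outside $I_+$, so that $f(\theta^k\omega^s)=0$. Differentiating the polynomial $s\mapsto\hat EH(J_s)$ therefore gives
$$
\frac d{ds}\hat EH(J_s)=\sum_{k=1}^n\hat E\big[H(J_s\cup\{k\})-H(J_s\setminus\{k\})\big]=\frac1{1-s}\sum_{k=1}^n\hat Ef(\theta^k\omega^s).
$$
Integrate over $0\le s\le t/\sqrt n$ and apply (4.1). ∎

For the opposite bound, fix an integer $r\ge1$. If $\tau$ meets both $[-r,0]$ and $[1,r]$, let $a:=\min(\tau\cap[-r,0])$ and $b:=\max(\tau\cap[1,r])$, and put
$$
\ell_r:=-\log E_{a,b-1}\big[e^{-\zeta_0v(X_0)}\big].
$$
Otherwise put $\ell_r:=\bar\zeta\,\mathbf 1_{\{0\in V\}}$. Then $g_r:=\hat E\ell_r$ is a local function with values in $[0,\bar\zeta]$. We write $g_r'$ for the same function of a second path. Let $\tilde g_r\ge g_r$ be the function of $(\omega,\tau)$ obtained by replacing $\mathbf 1_{\{0\in V\}}$ with $1$.

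**Lemma 4.2.** *We have $\mathbb E\int\tilde g_r\,dQ\to\bar f$ as $r\to\infty$. Moreover, for every event $A$ with $(P\otimes P)(A)>0$,*
$$
2H_n\le-\log(P\otimes P)(A)+8rt^2\bar\zeta+\frac t{\sqrt n}\sum_{k=1}^n(E\otimes E)\big[(g_r+g_r')\circ T^k\,\big|\,A\big]. \tag{4.2}
$$

*Proof.* Let $j:=\lfloor r/2\rfloor$. By stationarity, with $\mathbb P\otimes P$-probability tending to one, $a$ and $b$ exist and satisfy $a\le-j$ and $b>j$. This event, and the values of $a,b$ on it, are determined by $\tau\setminus(-j,j]$. On this event, (M2) gives $e^{-\ell_r}=E[e^{-\zeta_0v(X_0)}\mid a,b]$. By Lemma 3.3(iii), $\ell_r\to H(\{0\})$ in probability. Bounded convergence gives the first statement.

Now fix $J=J_{t/\sqrt n}$ and the values $\zeta_k$. Let $J^\circ$ consist of the points of $J$ at distance more than $2r$ from all other points of $J$. The windows $[k-r,k+r]$, $k\in J^\circ$, are disjoint.

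Treat these windows one at a time. Where the marks $a,b$ of the window exist, (M2) allows us to replace $e^{-\zeta_kv(X_k)}$ by its conditional expectation $e^{-\ell_r\circ T^k}$. Where they do not exist, $e^{-\ell_r\circ T^k}$ is a lower bound, because $v$ vanishes outside $B$. Thus
$$
e^{-H(J)}\ge e^{-\bar\zeta|J\setminus J^\circ|}\,E\Big[\exp\Big(-\sum_{k\in J^\circ}\ell_r\circ T^k\Big)\Big].
$$
Since $\ell_r\ge0$, we may extend the sum to all of $J$. Square the inequality, restrict the resulting expectation over two paths to $A$, and apply Jensen's inequality under $(P\otimes P)(\cdot\mid A)$. Taking logarithms and then $\hat E$ gives (4.2), because $\hat E|J\setminus J^\circ|\le4rt^2$. ∎

**Theorem 4.3.** *Assume (A) and (D), and that a Perron system exists. Let $\rho:=\frac12\mathbb Eq_0$. For every $C<\infty$, with probability tending to one,*
$$
D_n+\Delta_n+P_{0,n}(S_n\le\rho n)\le e^{-C\sqrt n}.
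$$

*Proof.* Let $(A_n)$ be either of the two sequences of events
$$
\{\tau\cap\tau'\cap[1,n]=\emptyset\},\qquad\{S_n\le\rho n,\ S_n'\le\rho n\}.
$$
By Lemma 3.3(i) and (ii), it suffices to show that $-n^{-1/2}\log(P\otimes P)(A_n)\to\infty$ in probability.

Suppose not. Then for some $C$, the events $\Omega_n:=\{(P\otimes P)(A_n)\ge e^{-C\sqrt n}\}$ have probability bounded below along a subsequence. The measures
$$
\Pi_n:=\mathbb P(\cdot\mid\Omega_n)\otimes(P\otimes P)(\cdot\mid A_n),
$$
restricted to $[0,n]$, satisfy (3.7). Let $\Pi,\alpha,\alpha'$ be given by Proposition 3.4.

In both cases $\alpha+\alpha'\le1$. For the first sequence, this is part (iii) of that proposition. For the second, $2\rho\alpha=\Pi(0\in\tau)\le\Pi(0\in V)\le\rho$, and likewise for $\alpha'$.

By part (ii), $g_r$ vanishes $\Pi$-a.s. on $\{\tau=\emptyset\}$. Therefore
$$
\int(g_r+g_r')\,d\Pi\le(\alpha+\alpha')\,\mathbb E\int\tilde g_r\,dQ\le\mathbb E\int\tilde g_r\,dQ .
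$$
Divide (4.2) by $\sqrt n$, integrate with respect to $\mathbb P(\cdot\mid\Omega_n)$, and pass to the limit using Lemma 4.1. The $O(r)$ terms whose windows leave $[1,n]$ are negligible. We obtain
$$
2t\bar f\le C+t\,\mathbb E\int\tilde g_r\,dQ .
$$
Letting $r\to\infty$ gives $t\bar f\le C$. This is false for large $t$. ∎

### 4.2 Optimality

**Proposition 4.4.** *The statement of Theorem 1.2(ii) holds with $\mathcal X$ countable, $K^\circ$ non-random, and $\xi_n$ uniform on $\{-1,1\}$.*

*Proof.* We will choose increasing integers $n_k\ge4^k$, $k\ge1$. Put $\psi(n):=\varphi(n-2)/2$ and $\kappa(n):=e^{-\psi(n)\sqrt n}$.

Consider the directed graph with a vertex $o$, a self-loop at $o$, and otherwise disjoint cycles through $o$ of lengths $n_1,n_2,\dots$. Give the first edge of cycle $k$ the weight $\kappa(n_k)$, and all other edges the weight $1$. Let $K_n(x,y)$ be the weight of the edge $(x,y)$ multiplied by $e^{(\xi_n+u)\mathbf 1_{\{y=o\}}}$. With counting measure and $B=\{o\}$, both (A) and (D) hold.

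Let $Z^{(k)}$ be the partition function using only the first $k$ cycles. By superadditivity, the free energy is
$$
F_k(u):=\lim_jj^{-1}\mathbb E\log Z^{(k)}_{0,j}=\sup_jj^{-1}\mathbb E\log Z^{(k)}_{0,j}.
$$
These functions are convex, non-decreasing and $1$-Lipschitz, and $F_0(u)=u$. The full model has free energy $F=\sup_kF_k$, which is also an almost sure limit by Kingman's theorem.

*Step 1: the effect of one long cycle.* Suppose $n_1,\dots,n_k$ are chosen and $F_k(u_k)=0$ for some $-1\le u_k\le0$. Let $n_{k+1}=n$ and $u=u_k-n^{-1/2}$. We claim that
$$
F_{k+1}(u)-F_k(u)=o(n^{-1/2})\qquad\text{as }n\to\infty. \tag{4.3}
$$
Constants in this step may depend on $k$.

Replacing a cycle that covers time $b$ by self-loops changes the weight by a bounded factor, and is a boundedly-many-to-one map. Hence
$$
\log Z^{(k)}_{a,c}=\log Z^{(k)}_{a,b}+\log Z^{(k)}_{b,c}+O(1)\qquad\text{for }a\le b\le c.
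$$
For $j\le2n$, this gives $\mathbb E\log Z^{(k)}_{0,j}=jF_k(u)+O(1)=O(\sqrt n)$. It also shows that $\log Z^{(k)}_{0,j}-\mathbb E\log Z^{(k)}_{0,j}$ is within $O(1)$ of the centered Doob martingale of $\log Z^{(k)}_{0,2n}$, whose increments are bounded by $2$. By Doob's inequality,
$$
W_n:=\max_{0\le i<n}\big|\log Z^{(k)}_{i,i+n}\big|\qquad\text{satisfies}\qquad\mathbb EW_n^2=O(n).
$$
A path starts the new cycle at most once in each block of $n$ times, and each traversal has weight at most $e\kappa(n)$. Supermultiplicativity of $Z^{(k)}$ therefore gives
$$
Z^{(k+1)}_{0,Nn}\le Z^{(k)}_{0,Nn}\prod_{j=0}^{N-1}\Big(1+\sum_{i=jn}^{(j+1)n-1}\frac{e\kappa(n)}{Z^{(k)}_{i,i+n}}\Big).
$$
It follows that
$$
0\le n\big(F_{k+1}(u)-F_k(u)\big)\le\log(1+en)+\mathbb E\big(W_n-\psi(n)\sqrt n\big)_+=o(\sqrt n),
$$
which is (4.3).

*Step 2: choice of the cycles.* We construct zeros $u_k$ of $F_k$ with left derivatives $F_k'(u_k-)>1/2$, starting from $u_0=0$. By (4.3), $\sqrt n\,F_{k+1}(u_k-n^{-1/2})\to-F_k'(u_k-)$. So we can fix a large $n=n_{k+1}$ with
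$$
F_{k+1}(u_k-n^{-1/2})<-\tfrac12n^{-1/2}.
$$
Since $F_{k+1}(u_k)\ge0$, there is a zero $u_{k+1}$ with $u_k-n^{-1/2}<u_{k+1}\le u_k$. By convexity, the left derivative there exceeds $1/2$.

The sequence $u_k$ decreases to some $u_*\ge-1$. We have $F_k(u_*)\le0$ for all $k$, and $F(u)\ge(u-u_*)/2$ for $u>u_*$. Hence $F(u_*)=0$ and $F'(u_*+)\ge1/2$. By Corollary 3.5, a Perron system exists for $u=u_*$.

*Step 3: the lower bound.* Take $u=u_*$ and $n=n_k$. The $P$-probability of traversing cycle $k$ between times $0$ and $n$ is
$$
p:=P(X_0=X_n=o)\,\kappa(n)e^{\xi_n+u_*}/Z_{0,n}.
$$
This event is determined by $X_1$ alone, and also by $X_{n-1}$ alone. Hence
$$
D_{n-2}\circ\theta\ge p(1-p)\ge p\,P(X_1=o).
$$
By Lemma 3.3(ii), $1/P(X_0=X_n=o)$ is tight. Further, $\log Z_{0,n}$ has mean at most $nF(u_*)=0$ and variance $O(n)$. So $-\log D_{n-2}\circ\theta\le(\psi(n)+\Theta_n)\sqrt n$ for a tight sequence $\Theta_n$. As $k\to\infty$, this bound is at most $\varphi(n-2)\sqrt{n-2}$ with probability tending to one. ∎

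## 5 Depinning transitions

The previous two sections combine to a general criterion for continuity.

**Corollary 5.1.** *Assume (A) and (D), and that $n^{-1}\log Z_n^u$ converges in probability to a finite constant $F(u)$ for all $u$. If $u'<u$ and*
$$
\liminf_{n\to\infty}n^{-1/2}\,\mathbb E\log\big(Z_n^u/Z_n^{u'}\big)<\infty,
$$
*then $F'(u+)=0$.*

*Proof.* Otherwise the kernels $K^u$ have a Perron system, by Corollary 3.5. For their bridges,
$$
Z_n^{u'}/Z_n^u=E_{0,n}\big[e^{-(u-u')S_n}\big]\le e^{-(u-u')\rho n}+P_{0,n}(S_n\le\rho n).
$$
By Theorem 4.3, the non-negative variables $n^{-1/2}\log(Z_n^u/Z_n^{u'})$ tend to infinity in probability. Then so do their means, a contradiction. ∎

We turn to the polymer (1.2), under the assumptions of Theorem 1.3. Let $\mathcal X$ be the group of $x\in\mathbb Z^d$ with even coordinate sum, equipped with counting measure. Let $B=\{0\}$ and
$$
K_n(x,y):=(2d)^{-2}\sum_{x':\,x\sim x'\sim y}e^{\omega(2n-1,x')+\omega(2n,y)} .
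$$
Then (A) holds, and (D) holds with $\xi_n=\omega(2n,0)$ and $v=\mathbf 1_B$. The two definitions of $Z_n^u$ agree. By Kingman's theorem, $n^{-1}\log Z_n^u\to F(u)$ almost surely, and
$$
\mathbb E\log Z_n^u\le nF(u). \tag{5.1}
$$
It remains to control the model without defect.

**Lemma 5.2.** *The numbers $a(n):=nF(0)-\mathbb E\log Z_n^0\ge0$ satisfy $\liminf_na(n)/\sqrt n<\infty$.*

*Proof. Step 1: concentration.* We recall a martingale estimate (see [21]). Let $W>0$ be a fixed finite sum of entries of $K_{0,n}$, and let $\beta:=\mathbb Ee^{\omega(0,0)}+\mathbb Ee^{-\omega(0,0)}$. Then
$$
\mathbb EW^p\le\exp\big(p\,\mathbb E\log W+2n\beta^2p^2\big)\qquad\text{for }0<p\le1. \tag{5.2}
$$
Indeed, let $W_k$ be $W$ with the layer $\omega(k,\cdot)$ set to zero. The ratio $W/W_k$ is a convex combination of the variables $e^{\omega(k,x)}$, with coefficients independent of that layer. By Jensen's inequality, $e^{|\log(W/W_k)|}$ has conditional mean at most $\beta$ given the other layers.

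Reveal the $2n$ layers in order. The $k$-th martingale increment $\delta_k$ of $\log W$ equals that of $\log(W/W_k)$. So $e^{|\delta_k|}$ has conditional mean at most $\beta^2$. Now (5.2) follows from $e^{px}\le1+px+p^2e^{|x|}$.

*Step 2: cheap displacements.* Suppose, for a contradiction, that $a(n)/\sqrt n\to\infty$. Define
$$
s(n,x):=nF(0)-\mathbb E\log K_{0,n}(0,x),\qquad b(n):=\max_{1\le k\le n}a(k)(n/k)^{1/3}.
$$
The function $s$ is subadditive in $(n,x)$, even in $x$, and infinite for $|x|_1>2n$. In particular, $a(2n)\le2s(n,x)$.

The function $b(n)/n^{1/3}$ is non-decreasing, and $b(n)/\sqrt n\to\infty$. Subadditivity gives $a(k)\le\lceil k/m\rceil b(m)$, and hence
$$
b(n)\le2(n/m)\,b(m)\qquad\text{for }n\ge m. \tag{5.3}
$$
The sets $A_n:=\{x:s(n,x)\le2b(n)\}$ are symmetric and contain $0$. Adding a loop of length $n-k$ shows that
$$
k\le n\ \text{ and }\ s(k,x)\le b(n)\quad\Longrightarrow\quad x\in A_n. \tag{5.4}
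$$

Fix an integer $N\ge8$ with $21N^{1/3}(2N)^{1/50}<N^{1/2}$, and let $\nu_i:=\log_N|A_{N^i}|$. This sequence is non-decreasing by (5.4), and $\nu_i\le d(i+1)$. Call $i$ *regular* if $\nu_j-\nu_i\le100d(j-i)$ for all $j\ge i$. Since $\nu_i-100di\to-\infty$, there are infinitely many regular indices.

Let $I\ge1$ be regular. Every irregular $i<I$ violates the defining inequality for some $j$, and by regularity of $I$ we may take $j\le I$. Proceeding from the left, we can thus cover the irregular indices below $I$ by disjoint intervals $[i,j)$ with $j-i<(\nu_j-\nu_i)/(100d)$. Hence
$$
\text{at most }\nu_I/(100d)\le I/50\text{ indices below }I\text{ are irregular.} \tag{5.5}
$$

*Step 3: regular scales.* We show that, for all large regular $i$ and $m:=N^i$,
$$
b(Nm)\le21N^{1/3}b(m). \tag{5.6}
$$
As in Ruzsa's covering lemma [24], let $\mathcal N\subseteq\mathcal X$ be maximal such that the sets $z+A_m$, $z\in\mathcal N$, are disjoint. With $U:=A_m+A_m$, the sets $z+U$ cover $\mathcal X$, and $s(2m,x)\le4b(m)$ for $x\in U$. Fix $1\le n\le Nm$ and put
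$$
W(z):=\sum_{x\in U,\ y\in z+U}K_{0,n}(x,y),\qquad t(z):=nF(0)-\mathbb E\log W(z).
$$
We only consider the finite, non-random set of $z\in\mathcal N$ with $W(z)>0$.

Let $(x,y)$ index the largest term of $W(z)$. This pair is independent of the kernels outside $[1,n]$. Taking logarithms and expectations in
$$
K_{-2m,n+2m}(0,z)\ge K_{-2m,0}(0,x)\,K_{0,n}(x,y)\,K_{n,n+2m}(y,z)
$$
gives, for large $m$,
$$
s(n+4m,z)\le t(z)+8b(m)+2\log|U|\le t(z)+9b(m). \tag{5.7}
$$

Next we use fractional moments, as in [8]. For a path starting at $0$, choose successively $z_j\in\mathcal N$ such that its position at time $jn$ lies in $z_1+\dots+z_j+U$. This bounds $K_{0,kn}(0,0)$ by a sum over $(z_1,\dots,z_k)$ of products of independent copies of $W(z_1),\dots,W(z_k)$. For $0<p\le1$, it follows that
$$
p\,\mathbb E\log K_{0,kn}(0,0)\le\log\mathbb E\big[K_{0,kn}(0,0)^p\big]\le k\log\sum_z\mathbb EW(z)^p .
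$$
Let $k\to\infty$, take $p=m^{-1/2}$, and apply (5.2). We obtain
$$
\sum_ze^{-t(z)/\sqrt m}\ge e^{-2N\beta^2}. \tag{5.8}
$$

We now count the $z$ with $t(z)\le jb(m)$, for an integer $j\ge1$. For such $z$ and $x\in A_m$, (5.7) gives $s(n+5m,z+x)\le(j+11)b(m)$. Let $r\ge2$ be minimal with $N^{r/3}\ge j+11$. By (5.4), $z+A_m\subseteq A_{N^rm}$. These translates are disjoint and $i$ is regular, so their number is at most
$$
N^{100dr}\le N^{200d}(j+11)^{300d}.
$$
If $t(z)>b(m)$ for all $z$, the left side of (5.8) is therefore at most
$$
N^{200d}\sum_{j\ge2}(j+11)^{300d}e^{-(j-1)b(m)/\sqrt m}.
$$
This tends to zero as $m\to\infty$, uniformly in $n$, which contradicts (5.8).

So for large regular $i$, some $z$ has $t(z)\le b(m)$, and
$$
a(2n+8m)\le2s(n+4m,z)\le20b(m)\qquad\text{for all }1\le n\le Nm .
$$
Also $a(1)\le b(m)$, and $a(k)\le9b(m)$ for $k\le9m$. Hence $a(k)\le21b(m)$ for all $k\le Nm$, which implies (5.6).

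*Step 4: conclusion.* Apply (5.6) at large regular indices and (5.3) at the others. By (5.5), along regular $I\to\infty$,
$$
b(N^I)=O\Big(\big(21N^{1/3}(2N)^{1/50}\big)^I\Big)=o(N^{I/2}).
$$
This contradicts $b(n)/\sqrt n\to\infty$. ∎

*Proof of Theorem 1.3.* The function $F$ is continuous and tends to infinity as $u\to\infty$. So $u_c<\infty$ and $F(u_c)=F(0)$.

Suppose first that $u_c>0$. By (5.1), $\mathbb E\log(Z_n^{u_c}/Z_n^0)\le a(n)$. Lemma 5.2 and Corollary 5.1 give $F'(u_c+)=0$.

Suppose now that $u_c=0$ and $F'(0+)>0$. By Corollary 3.5, the model without defect has a Perron system. Translating the environment and the eigenfunctions in space produces another one. By uniqueness, $\mathbb E[\eta_0(x)h_0(x)]$ does not depend on $x\in\mathcal X$. These numbers sum to one over an infinite set, which is impossible. ∎
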